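# Iterated Splitting and the Minimum Width of Universal Causal Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how wide a causally masked softmax Transformer of fixed depth must be to approximate uniformly every continuous function of $n$ real tokens. For $L$ layers the answer is $\Theta(n^{1/L})$, up to factors polynomial in $L$. The lower bound allows infinite precision, unbounded weights and MLPs of any size. It rests on the Borsuk–Ulam theorem and an iterated splitting of the tokens, which resembles the single split in the split VC dimension of Kozachinskiy et al. (2025). The hard function is an explicit multilinear polynomial that $L+1$ layers approximate at constant width, so we also obtain a strict depth hierarchy. The matching upper bound is a new construction that works for all continuous functions.

## 1 Introduction

**How wide must a Transformer be?** Transformers are universal approximators [1]. In practice, however, the depth and the embedding dimension (the *width*) are fixed, and the context can be much longer than either. Is universality compatible with this regime, if the MLPs may be as large as we like? We study this question for causal masking, which is used in autoregressive models. Let $w(n,L)$ be the least width at which $L$-layer causal Transformers uniformly approximate every continuous function on $[-1,1]^n$.

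**Known universality results.** When the error is measured in $L^p$, one attention layer already suffices [2]. Such constructions quantize the input and may fail near the boundaries of the quantization cells, which the uniform norm does not permit. For the uniform norm, one layer of width $O(n)$ is enough [3]. The causal constructions of Furuya, de Hoop and Peyré [4, 5] let either the width or the depth grow with the target and the accuracy.

**Known limitations.** Topological arguments bound the latent dimension of a single pooling step [6, 7], and Yu et al. [3] prove approximation lower bounds for one attention layer. For $L$ causal layers, Chen, Peng and Wu [8] exhibit a task on which the width times the number of precision bits must exceed $n^{2^{-4L}}$. This does not constrain $w(n,L)$, since approximation theorems place no limit on precision.

Kozachinskiy et al. [9], following [10], remove the precision assumption for one layer. They split the tokens into *inputs* and *parameters*, observe that attention passes on only a few real numbers about the parameters, and conclude that a small network cannot shatter many inputs. Dooley et al. [11] obtain VC bounds for real-valued softmax Transformers through real geometry. Arguments of this kind depend on the size of the MLPs. Lower bounds for multi-layer Transformers with infinite precision, even with masking, are stated as an open problem in [12]. To our knowledge, for constant $L\ge2$ no superconstant lower bound and no sublinear upper bound on $w(n,L)$ was known.

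**Our contributions.** We close this gap at every constant depth.

***Main Theorem.*** *There is an absolute constant $C$ such that, for all $n,L\ge1$,*
$$\frac{n^{1/L}}{192\,L^2}\ \le\ w(n,L)\ \le\ C L^2\, n^{1/L}.$$

- **We prove a lower bound for any number of layers.** We split the tokens $L$ times and let each block of parameters range over a sphere. The resulting bound depends on neither precision nor MLP size. The use of blocks of rapidly decreasing length comes from [8].

- **We give a matching construction.** Its depth and width do not depend on the target or the accuracy. In particular, the depth needed for universality at polylogarithmic width is $\Theta(\log n/\log\log n)$.

- **We separate consecutive depths at infinite precision.** On an explicit polynomial, $L$ layers of width $o(n^{1/L}/L^2)$ do asymptotically no better than the constant $0$, while $L+1$ layers of width $8$ reach any accuracy. This answers the question of [12] for bounded real-valued tokens.

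**Paper organization.** Section 2 fixes the model and the topological tool. Section 3 proves the lower bound, and Section 4 the upper bound. Section 5 examines the roles of depth, masking and higher-order attention.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $S^e$ for the unit sphere in $\mathbb R^{e+1}$.

**Definition 2.1.** A *causal Transformer* $T$ of width $d$ receives $x\in[-1,1]^n$ in $n$ tokens, followed by an auxiliary token with $x_{n+1}=0$. The initial states are $h_i=p(i,x_i)\in\mathbb R^d$, where $p$ is continuous in $x_i$. Each layer has $H$ heads of dimension $d_0$, with $Hd_0\le d$. A head with matrices $W^q,W^k,W^v\in\mathbb R^{d_0\times d}$ computes
$$a_i=\frac{\sum_{j\le i}e^{\langle W^qh_i,W^kh_j\rangle}\,W^vh_j}{\sum_{j\le i}e^{\langle W^qh_i,W^kh_j\rangle}}.\tag{1}$$
The layer replaces $h_i$ by $\mathcal N\big(h_i+W_O(a_i^{(1)},\dots,a_i^{(H)})\big)$, where $W_O$ is a matrix and $\mathcal N\colon\mathbb R^d\to\mathbb R^d$ is continuous. The output $T(x)$ is the first coordinate of the final state of token $n+1$.

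**Definition 2.2.** The number $w(n,L)$ is the least $d$ for which $L$-layer causal Transformers of width $d$ are dense in $C([-1,1]^n)$ under the uniform norm.

All states range over compact sets. Hence requiring $p$ and the maps $\mathcal N$ to be ReLU networks does not change $w(n,L)$.

A *monomial* in $\pm1$-valued variables is the product of a subset of them. Every function $F$ of such variables is a unique linear combination of monomials, and the coefficient of a monomial $\chi$ is $\mathbb E[\chi F]$.

Let $\mathbb S=S^{e_1}\times\dots\times S^{e_L}$ with all $e_b\ge1$. For $\rho\in\{\pm1\}^L$ and $u\in\mathbb S$, put $\rho u=(\rho_1u_1,\dots,\rho_Lu_L)$. We need the following standard version of the Borsuk–Ulam theorem (see [13]).

**Lemma 2.3.** *For each $b\in[L]$, let $\mathcal F_b$ be a list of at most $e_b$ continuous functions $\mathbb S\to\mathbb R$. Suppose that each $F\in\mathcal F_b$ satisfies $F(\rho u)=\rho_b\prod_{c\in J}\rho_c\cdot F(u)$ for some $J\subseteq[b-1]$, which may depend on $F$. Then all these functions have a common zero.*

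*Proof.* Pad each list with zero functions to length $e_b$. Each $F$ is a section of a line bundle over $\prod_b\mathbb{RP}^{e_b}$. The mod 2 cohomology ring of this space is $\mathbb F_2[t_1,\dots,t_L]/(t_b^{e_b+1})_{b}$, and the first Stiefel–Whitney class of the bundle is $t_b+\sum_{c\in J}t_c$. If there were no common zero, the direct sum of the bundles would have a nowhere vanishing section, so the product of these classes would be zero.

Consider the coefficient of $\prod_bt_b^{e_b}$ in the product. To obtain $t_L^{e_L}$, we must choose $t_L$ from every factor belonging to $\mathcal F_L$. We must then choose $t_{L-1}$ from every factor belonging to $\mathcal F_{L-1}$, and so on. The coefficient is therefore $1$, a contradiction. ∎

## 3 Limitations of Deep Causal Transformers via Iterated Splitting

Like the split VC dimension [9], our definition regards one part of the tokens as parameters and measures how richly they act on the remaining part. With unrestricted MLPs, a finite set of parameter values is never an obstacle, because one real number can encode it. We therefore ask for a *sphere* of parameter values on which antipodal points give opposite answers. A related passage from shattered sets to spheres underlies the spherical dimension of concept classes [14]. To handle $L$ layers, we use $L$ blocks of parameters.

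**Definition 3.1.** Let $f\colon[-1,1]^n\to\mathbb R$ and let $r$ be a positive integer. Cut $[n]$ into intervals $B_{L+1},B_L,\dots,B_1$, listed from left to right, and put $B_0=\{n+1\}$. For $g\in[L]$, let $n_g=|B_0|+\dots+|B_{g-1}|$ and $e_g=rn_g$. An *$L$-fold splitting of $f$ with ratio $r$ and margin $\gamma$* consists of such intervals and continuous maps
$$z_g\colon S^{e_g}\to[-1,1]^{B_g}\quad(g\in[L]),\qquad y\colon\mathbb S\to[-1,1]^{B_{L+1}},$$
with the following two properties, for all $u\in\mathbb S$, $\rho\in\{\pm1\}^L$ and $\tau\in\{\pm1\}$:

1. $y(\rho u)=\rho_1\cdots\rho_L\,y(u)$;
2. the input $X(u,\tau)=\big(\tau y(u),z_L(u_L),\dots,z_1(u_1)\big)$ satisfies $\tau f(X(u,\tau))\ge\gamma$.

**Example.** Let $f(y,z)=\langle y,z\rangle/K$ for $y,z\in[-1,1]^K$, with $K\ge2$. Under the sign of $f$, the parameters $z\in\{\pm1\}^K$ shatter the $K$ coordinate vectors $y$. For the continuous counterpart, take $y(u)=z_1(u)=u$ on $S^{K-1}$. This is a 1-fold splitting with ratio $K-1$ and margin $1/K$.

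### 3.1 The splitting theorem

**Theorem 3.2.** *Let $T$ be an $L$-layer causal Transformer of width $d$. If $f$ has an $L$-fold splitting with ratio $r\ge16dL$ and margin $\gamma$, then $\|T-f\|_\infty\ge\gamma$.*

*Proof.* We find $u$ such that $T(X(u,1))=T(X(u,-1))$. By property 2, the error is then at least $\gamma$ on one of these two inputs.

For $u\in\mathbb S$, consider the $2^{L+1}$ inputs $X(\rho u,\tau)$. Put $\rho_0=1$, and for $0\le g\le L$ define
$$\pi_g=\tau\rho_1\cdots\rho_g,\qquad \Gamma_g=\{1,\ \rho_g,\ \pi_g,\ \rho_g\pi_g\}.$$
Note that $\rho_g\pi_g=\pi_{g-1}$ for $g\ge1$. For fixed $u$, the content of $B_g$ is determined by $\rho_g$ when $g\le L$. The content of $B_{L+1}$ is $\pi_Ly(u)$. By causality, all states in $B_{L+1}$, at every layer, are determined by $\pi_L$.

Let $\Sigma_i^\ell(x)$ be the vector of numerators and denominators in (1), over all heads of layer $\ell$, at token $i$. It is continuous in $x$ and has at most $2d$ coordinates. The new state of token $i$ is a function of its old state and $\Sigma_i^\ell$.

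*Choosing $u$.* For each $b\in[L]$, let $\mathcal F_b$ consist of the coordinates of the maps
$$u\ \mapsto\ \mathbb E_{\rho,\tau}\big[\chi(\rho,\tau)\,\Sigma_i^\ell(X(\rho u,\tau))\big],\tag{2}$$
where $\ell\in[L]$, $i\in B_g$ for some $g<b$, and $\chi=\alpha\beta$ with $\alpha\in\Gamma_g$ and $\beta\in\{\rho_b,\pi_b\}$. There are at most $L\cdot n_b\cdot8\cdot2d\le e_b$ such functions.

Replacing $u$ by $\rho'u$ multiplies (2) by $\chi(\rho',1)$. This factor is $\rho'_b$ times a monomial in $\rho'_1,\dots,\rho'_{b-1}$. By Lemma 2.3, all the maps (2) vanish at some $u$. Fix this $u$, and regard all states as functions of $(\rho,\tau)$.

*Propagation.* We prove the following by induction on $\ell$.

> After $\ell$ layers, every state in $B_g$, for $0\le g\le L$, is determined by $(\rho_g,\pi_g)$. If $g+\ell\le L$, it is determined by $\rho_g$ alone.

The case $\ell=0$ is clear. Let $\ell\ge1$ and $i\in B_g$. The vector $\Sigma_i^\ell$ is a sum over $j\le i$, and each summand depends only on the states of $i$ and $j$ after $\ell-1$ layers. By induction, the summand is a linear combination of monomials $\alpha\beta$, where $\alpha\in\Gamma_g$ and

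- $\beta=1$, if $j\in B_g$;
- $\beta\in\{1,\rho_s,\pi_s,\pi_{s-1}\}$, if $j\in B_s$ with $g<s\le L$;
- $\beta\in\{1,\pi_L\}$, if $j\in B_{L+1}$.

By the choice of $u$, every monomial $\alpha\beta$ with $\beta\in\{\rho_b,\pi_b\}$ and $b>g$ has coefficient zero in $\Sigma_i^\ell$. Only $\beta=1$ and $\beta=\pi_g$ remain. So $\Sigma_i^\ell$ is a combination of monomials in $\Gamma_g$, which gives the first assertion.

Now suppose $g+\ell\le L$. Then $g+1\le L$ and $(g+1)+(\ell-1)\le L$. Thus the old states in $B_g$ are determined by $\rho_g$, and those in $B_{g+1}$ by $\rho_{g+1}$. The former fact lets us take $\alpha\in\{1,\rho_g\}$. The value $\beta=\pi_g$ could only have come from $B_{g+1}$, so the latter fact rules it out. Hence $\Sigma_i^\ell$ is determined by $\rho_g$, and the induction is complete.

Taking $g=0$ and $\ell=L$ shows that the output does not depend on $(\rho,\tau)$. ∎

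**Remark 3.3.** The proof uses only continuity, causality, and the fact that a token receives at most $2d$ sums of pairwise terms per layer. It therefore also covers relative and rotary positional encodings, other continuous attention kernels, and layer normalization with a positive stabilizer.

### 3.2 Application to the path average task

Fix $K\ge2$ and consider the complete $K$-ary tree of depth $L$. Each node $c\in[K]^g$, for $g\in[L]$, carries a number $z_g[c]\in[-1,1]$. Each node $c\in[K]^L$ carries an additional number $y[c]\in[-1,1]$. The task is to average the products along all paths:
$$\mathrm{Path}_{K,L}=\frac1{K^L}\sum_{c\in[K]^L}y[c]\prod_{g=1}^Lz_g[c_1\dots c_g]\ \in[-1,1].$$
The input lists $y,z_L,\dots,z_1$, one number per token. This takes at most $3K^L$ tokens. We allow any number of ignored tokens in front.

**Theorem 3.4.** *Every $L$-layer causal Transformer $T$ of width $d$ satisfies*
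$$\|T-\mathrm{Path}_{K,L}\|_\infty\ge1-32dL^2/K.$$

*Proof.* To obtain a large margin, we use spheres that consist of almost Boolean vectors. The parametrization is familiar from the Hobby–Rice theorem [15].

**Lemma 3.5.** *For all $e,m\ge1$ there is a continuous odd map $S^e\to[-1,1]^m$ each of whose values has at most $e$ coordinates outside $\{\pm1\}$.*

*Proof.* Given $v\in S^e$, cut $[0,m]$ into consecutive intervals of lengths $mv_0^2,\dots,mv_e^2$. Let $\phi_v$ equal $\mathrm{sign}(v_k)$ on the $k$-th interval. The map $v\mapsto\phi_v$ is odd and continuous into $L^1$. Send $v$ to $\big(\int_{j-1}^j\phi_v\big)_{j\in[m]}$. Coordinate $j$ is $\pm1$ unless one of the $e$ cut points lies in $(j-1,j)$. ∎

Put $r=16dL$. Let $B_g$ hold the numbers $z_g$, and let $B_{L+1}$ hold $y$ and the ignored tokens, which we set to $0$. Then $n_g\le2K^{g-1}$. Take the maps $z_g$ from Lemma 3.5 and define
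$$y(u)[c]=\prod_{g=1}^Lz_g(u_g)[c_1\dots c_g].$$
Property 1 holds because each $z_g$ is odd. Moreover, $\tau\,\mathrm{Path}_{K,L}(X(u,\tau))$ is the average of $y(u)[c]^2$ over $c$. The fraction of paths that meet a non-Boolean node is at most $\sum_g e_g/K^g\le2rL/K$. So property 2 holds with $\gamma=1-2rL/K$, and Theorem 3.2 applies. ∎

To deduce the lower bound of the Main Theorem, let $K=\lfloor(n/3)^{1/L}\rfloor$. If $K\le1$, then $n^{1/L}<6$ and the bound is trivial. Otherwise $K\ge n^{1/L}/6$, and by Theorem 3.4 universality requires $d\ge K/(32L^2)$.

## 4 A Matching Construction for All Continuous Functions

As in Kolmogorov's superposition theorem [16], we quantize the input with many shifted grids. A token can read a long stretch of the input as one integer, unless some coordinate lies near a boundary of its grid. Only a limited number of grids fail on any given input. We let the grid depend on the question that the token wants answered, so only a limited number of questions fail. Earlier tokens can identify these questions and answer them in advance.

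**Theorem 4.1.** $w(n,L)=O(L^2n^{1/L})$.

*Proof.* Rescale so that the target is a continuous function $f\colon[0,1]^n\to[0,1]$.

**Conventions.** We say that the tokens *hold* given continuous functions of $x$ after $\ell$ layers if their states can approximate these functions uniformly, to any accuracy, at a fixed width. Each token always keeps its position and its input.

Suppose a token holds $s(x)$, and $t(x)$ is continuous and determined by $s(x)$. Then the token can hold $t(x)$ with no further layer. Indeed, by compactness $t=\psi\circ s$ for a continuous $\psi$ on the image of $s$. We extend $\psi$ by Tietze's theorem and absorb it into the preceding map $\mathcal N$ or $p$.

A *weighted label* is a pair $(\omega,a)$, where $\omega\ge0$ is continuous on the cube, and $a$ is a locally constant function on $\{\omega>0\}$ with finitely many values. We identify these values with integers and store the pair as the continuous vector $(\omega,\omega a)$. Any expression with a factor $\omega$ is understood to be $0$ where $\omega=0$.

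**Lemma 4.2.** *Suppose each token $j$ in a set $J$ holds a weighted label $(\mu_j,b_j)$, and some tokens $i>\max J$ hold weighted labels $(\omega_i,a_i)$. Let $\phi_{j,b}$ be fixed step functions on the integers, each with $O(1)$ jumps. With $O(1)$ heads of dimension $2$ in one further layer, each such $i$ can hold*
$$\omega_i\sum_{j\in J}\mu_j\,\phi_{j,b_j}(a_i).$$

*Proof.* On the finite range of the labels, each step function is a sum of $O(1)$ threshold functions. So it suffices to treat $\phi_{j,b_j}(a)=v_j\mathbf 1[a\ge t_j]$ with one head, where $v_j$ and the integer $t_j$ are determined by $j$ and $b_j$.

Let $R$ be large. Token $i$ uses the query $\min(1,R\omega_i)R^{-2a_i-1}$. A token $j\in J$ uses the key $-\min(1,R\mu_j)R^{2t_j}$ and the value $(\mu_jv_j,0)$. Tokens outside $J$ use the key $0$ and the value $(0,1)$. All of these are continuous in $x$.

Let $\kappa_{ij}\in(0,1]$ be the exponentiated score. If $\omega_i,\mu_j\ge1/R$, then $\kappa_{ij}=\exp(-R^{2(t_j-a_i)-1})$ is within $1/R$ of $\mathbf 1[a_i\ge t_j]$. Otherwise $\omega_i\mu_j=O(1/R)$.

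The output of the head is a positive multiple of $(\sum_{j\in J}\kappa_{ij}\mu_jv_j,\ c_i)$, where $c_i=|[i]\setminus J|\ge1$ is known. So token $i$ recovers $\omega_i\sum_{j\in J}\kappa_{ij}\mu_jv_j$, which converges uniformly to the required function as $R\to\infty$. ∎

**Reading with shifted grids.** Fix a *resolution* $M\ge1$ and a number $U\ge2$ of *shifts* $a\in\{0,\dots,U-1\}$. For $\xi\in[0,1]$ and $t\in\{0,\dots,UM\}$, let $\lambda_t(\xi)=\max(0,1-|UM\xi-t|)$, and define
$$Q_a(\xi)=\sum_t\lambda_t(\xi)\Big\lfloor\frac{t+a}U\Big\rfloor,\qquad\delta_a(\xi)=\sum_t\lambda_t(\xi)\,\mathbf 1\big[t+a\equiv0\text{ or }-1 \ (\mathrm{mod}\ U)\big].$$
The $\lambda_t$ are the weights of linear interpolation, so $|Q_a(\xi)/M-\xi|\le1/M$. If $Q_a(\xi)$ is not an integer, then the two active indices $t,t+1$ satisfy $t+1+a\equiv0$, and hence $\delta_a(\xi)=1$. For an interval $I$ of positions, put $D_a=\sum_{i\in I}\delta_a(x_i)$. Then
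$$\sum_aD_a=2|I|.\tag{3}$$

**Lemma 4.3.** *Suppose some tokens after $I$ each hold a weighted label $(\omega,a)$, where $a$ is a shift. With $O(1)$ heads in one layer, each can obtain a weighted label*
$$\big(\omega\max(0,1-D_a),\ \hat x\big),\qquad\hat x\in\{0,\tfrac1M,\dots,1\}^I,\quad\|\hat x-x_I\|_\infty\le\tfrac1M.$$
*For a fixed $a_0$, each can also obtain $\omega\sum_{a_0\le a'\le a}D_{a'}$.*

*Proof.* At most one even $t$ and one odd $t$ have $\lambda_t(x_i)>0$. This gives two weighted labels at each $i\in I$. For fixed $t$, the floor in $Q_a$, the indicator in $\delta_a$, and the partial sums of that indicator each have at most four jumps as functions of $a$. So Lemma 4.2 delivers $\omega D_a$, the stated partial sum, and $\omega\sum_{i\in I}(M+1)^iQ_a(x_i)$.

Where $\omega>0$ and $D_a<1$, all the $Q_a(x_i)$ are integers in $[0,M]$. They are then locally constant, and they are the base-$(M+1)$ digits of the last sum divided by $\omega$. Put $\hat x_i=Q_a(x_i)/M$. ∎

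**Windows and tracks.** Let $K=\lceil n^{1/L}\rceil$. Starting from the right end of $[n]$, cut off windows of lengths $K,K^2,\dots$ until the input is exhausted. There are at most $L$ windows. Unused layers can be made trivial, so we may assume there are exactly $L$. Call them $I_1,\dots,I_L$ from left to right, and put $I_{L+1}=\{n+1\}$. With $N_j=|I_{j+1}|$, we have $|I_j|\le KN_j$.

Fix a large $M$, and let $G=\{0,\frac1M,\dots,1\}$. For $0\le j\le L$, let $G_j=G^{I_{j+1}\cup\dots\cup I_L}$, with some fixed linear order. The set $G_L$ contains only the empty string. We think of $s\in G_j$ as a *question*: what would $f$ be if the input after $I_j$ were replaced by $s$?

We run $P=10KL+1$ computations, called *tracks*, on disjoint coordinates and heads. The window $I_j$ is read in two ways.

- *Coarse reading*, for $j<L$, has resolution $M$ and one shift for each pair $(\theta,s)\in[P]\times G_j$. Denote its quantities $D_a$ by $D_{\theta,s}$.
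- *Fine reading* has resolution $M'\ge M$ and one shift for each pair $(\theta,k)\in[P]\times[N_j]$, in lexicographic order. Denote its quantities $D_a$ by $D'_{\theta,k}$.

The partial sums $R_{\theta,s}=2\sum_{s'\le s}D_{\theta,s'}$ are continuous functions of $x_{I_j}$. Choose $M'$ so large that each of them changes by less than $1/2$ when its argument moves by at most $1/M'$ in the maximum norm.

Call track $\theta$ *good* for $x$ if, in every window $I_j$,
$$4\sum_sD_{\theta,s}+\sum_kD'_{\theta,k}<N_j,\tag{4}$$
where the first sum is omitted for $j=L$. By (3), the left sides add up over $\theta$ to at most $10KN_j$. So each window excludes at most $10K$ tracks, and every $x$ has a good track.

**The computation on track $\theta$.** We call the tokens of $I_{j+1}$ the *level-$j$ workers*. The $k$-th of them proceeds as follows and finishes after layer $j$.

1. *Layer 1: choose a question.* It reads $I_j$ finely, with weight $1$ and shift $(\theta,k)$. It obtains $\hat x$ and the counter $C_k=\sum_{k'\le k}(1-D'_{\theta,k'})$. If $j<L$, it sets
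$$\omega=\max(0,1-D'_{\theta,k})\cdot\mathrm{dist}(C_k,\,2\mathbb Z+1).$$
Where $\omega>0$, let $m$ be the integer with $|C_k-2m|<1$. The worker's question $s_j$ is the first $s\in G_j$ with $R_{\theta,s}(\hat x)\ge m$, or the last element of $G_j$ if there is none. If $j=L$, it sets $\omega=\max(0,1-D'_{\theta,1})$, and $s_L$ is empty.

   In both cases $(\omega,s_j)$ is a weighted label. Put $\omega_{j-1}=\omega$. Form $s_{j-1}\in G_{j-1}$ by rounding $\hat x$ to $G$ and prepending it to $s_j$.

2. *Layers $2,\dots,j$: read backwards.* For $i=j-1,\dots,1$, in layer $j-i+1$, it reads $I_i$ coarsely with weight $\omega_i$ and shift $(\theta,s_i)$. It prepends the result to $s_i$, obtaining $s_{i-1}$ with weight $\omega_{i-1}=\omega_i\max(0,1-D_{\theta,s_i})$.

3. *Layer $j$: collect answers.* It computes
$$A=\omega_0+\sum_{i=1}^{j-1}\omega_i\sum_{q}A^q,\qquad V=\omega_0f(s_0)+\sum_{i=1}^{j-1}\omega_i\sum_qV^q.\tag{5}$$
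Here $q$ ranges over the level-$i$ workers of this track whose own question equals $s_i$, and $A^q,V^q$ are their results.

For $1\le i<j$, the labels $(\omega_i,s_i)$ and the results of the level-$i$ workers are ready after layer $j-1$. The results of a worker vanish where its weight $\omega$ does, so they can serve as weights for its question. Lemma 4.2, with $\phi_{q,b}(a)=\mathbf 1[a=b]$, therefore computes the inner sums of (5) in layer $j$.

The auxiliary token is the only level-$L$ worker. It outputs $\sum_\theta V_\theta\big/\sum_\theta A_\theta$, where $A_\theta,V_\theta$ are its results on track $\theta$. Each track uses $O(L)$ heads per layer and $O(L)$ coordinates, so the width is $O(PL)=O(L^2n^{1/L})$.

**The output is accurate where it is defined.** Consider a level-$j$ worker on any track, with $\omega>0$. We claim that $(A,V)$ is a nonnegative combination of pairs $(1,f(g))$, where $g\in G^n$ is within $2/M$ of $x$ on $I_1\cup\dots\cup I_j$ and equals $s_j$ elsewhere. Whenever $\omega_i>0$, the string $s_i$ extends $s_j$ and is within $2/M$ of $x$ on $I_{i+1}\cup\dots\cup I_j$. The claim thus follows from (5) by induction on $j$. Hence, if its denominator is positive, the output is an average of values $f(g)$ with $\|g-x\|_\infty\le2/M$.

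**The denominator is positive.** Fix $x$ and a good track $\theta$. We first show that, for $j<L$, every $s\in G_j$ with $D_{\theta,s}\ge1$ is the question of some level-$j$ worker with $\omega>0$.

Put $R^-=R_{\theta,s}-2D_{\theta,s}$. The interval $[R^-+\frac12,\ R_{\theta,s}-\frac12]$ has length at least $1$, so it contains an integer $m\ge1$. By (4),
$$C_{N_j}>4\sum_{s'}D_{\theta,s'}\ge2m.$$
The counter starts at $C_0=0$ and rises by at most $1$ per step. So the first $k$ with $C_k\ge2m$ satisfies $C_k<2m+1$. It also satisfies $C_k>C_{k-1}$, that is, $D'_{\theta,k}<1$. Thus worker $k$ has $\omega>0$ and uses this value of $m$. By the choice of $M'$, we have $R_{\theta,s}(\hat x)>m$, and $R_{\theta,s'}(\hat x)<m$ for all $s'<s$. Its question is therefore $s$.

Next we show, by induction on the level, that $\omega>0$ implies $A>0$ on this track. This is clear if $\omega_0>0$. Otherwise $\omega_i>0=\omega_{i-1}$ for some $1\le i<j$, which means $D_{\theta,s_i}\ge1$. Some level-$i$ worker $q$ with positive weight then has question $s_i$. By induction $A^q>0$, so $A>0$ by (5).

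Finally, (4) for $j=L$ says that $D'_{\theta,1}<1$. So the auxiliary token has $\omega>0$ on this track, and $A_\theta>0$.

The output is therefore continuous on the whole cube, and it converges uniformly to $f$ as $M\to\infty$. Neither the depth nor the width depends on $M$. ∎

## 5 Disentangling Depth, Masking and Attention Order

The hard function of Section 3 becomes easy if we add one layer or remove the mask.

**Theorem 5.1.** *The function $\mathrm{Path}_{K,L}$ can be approximated to any uniform accuracy by causal Transformers with $L+1$ layers, one head and width $8$. The same holds for unmasked Transformers with two layers and width $O(L)$.*

*Proof.* Regard the token of $y[c]$ as the only child of the token of $z_L[c]$. Regard the auxiliary token as the root, carrying the number $1$. Let $\nu_j$ be the position of the parent of token $j$, or $0$ if it has none. Children precede their parents.

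Token $i$ stores $1$, $i$, $\nu_i$, $\nu_i^2$, a flag saying whether it has children, its own number, a value $v_i$, and a spare coordinate. Initially $v_i$ is its own number. With scores $R(2i\nu_j-\nu_j^2)$ and $R\to\infty$, the head at a token with children returns the average of their values. Such a token replaces $v_i$ by its own number times this average. After $\ell$ layers, every node of height at most $\ell$ holds the path average of its subtree. The root has height $L+1$.

Without the mask, $L$ heads with scores of the same form copy to the token of $y[c]$ the $L$ other numbers on its path. That token multiplies them with $y[c]$, and the second layer averages the products. ∎

The Strassen attention of [9] and the third-order attention of [17] sum over pairs of tokens. In their causal versions, the numerator and denominator at token $i$ are sums over $j,j'\le i$ of continuous functions of the three states. These mechanisms also need polynomial width.

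**Theorem 5.2.** *For fixed $L$, universal $L$-layer causal Transformers with Strassen or third-order attention have width $\Omega(n^{1/(2L)})$.*

*Proof.* Repeat the proof of Theorem 3.2 with a $2L$-fold splitting of ratio $r=8dL(4L+1)^2$. In the inductive claim, replace the condition $g+\ell\le L$ by $g+2\ell\le2L$.

For $i\in B_g$, each summand is now a combination of monomials $\alpha\beta\beta'$, where $\alpha\in\Gamma_g$ and $\beta,\beta'\in\{1\}\cup\{\rho_b,\pi_b:g<b\le2L\}$. There are at most $4(4L+1)^2$ of these. If the largest index of a variable $\rho_b$ in such a monomial is $b>g$, put the corresponding map (2) into $\mathcal F_b$. By the choice of $r$, Lemma 2.3 makes all these coefficients vanish. The surviving monomials have $\beta\beta'=1$ or $\beta\beta'=\rho_{g+1}\pi_{g+1}=\pi_g$, so they lie in $\Gamma_g$.

If $g+2\ell\le2L$, the old states in each of $B_g,B_{g+1},B_{g+2}$ are determined by the sign $\rho_s$ of their own block. Then neither $\pi_g$ nor $\pi_{g+1}$ occurs as a factor, and only $1$ and $\rho_g$ survive. This completes the induction. The proof of Theorem 3.4 now gives error at least $1-4rL/K$ on $\mathrm{Path}_{K,2L}$, which has at most $3K^{2L}$ tokens. ∎

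## 6 Future directions and limitations

Our lower bound uses a continuum of inputs and continuous layers. It says nothing about hard attention or rounded arithmetic, so it is incomparable with the bound of [8]. It also does not settle the finite-alphabet version of the question in [12]. There one must restrict the MLPs, since otherwise one layer computes every function [10].

The upper bound concerns the output at the last token. It uses a nonlinear input embedding, and an affine embedding costs at most one more layer. Its MLPs and weights are very large, and we make no claim that it can be learned. It would be interesting to close the factor $O(L^4)$ between the two bounds, and to decide whether the exponent in Theorem 5.2 is attained.
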